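# Stochastic gradient pricing of communication networks: the limit law of the relative change stopping rule

Claude

*Autonomous unpublished manuscript*

The links of a network can be priced by the dual projected stochastic gradient method, which polls one random user per step. In the experiments of Rokhlin [17] this method is terminated when the relative change of the averaged prices falls below a tolerance $\delta$. We ask when this happens and how accurate the prices are at that moment.

For a large random population with quadratic utilities and $m$ congested links we find the joint limit law of the stopping time and the errors as $\delta\to0$. With steps $K/\sqrt t$ the stopping time has order $\delta^{-4m/(5m+4)}$ for $m\le4$ and $\delta^{-4(m-2)/(5m-8)}$ for $m\ge4$. Its limit law is Weibull if $m\ne4$, and is expressed through a random walk capacity if $m=4$. The normalized errors are asymptotically Gaussian and independent of the stopping time. Without fitted parameters, the formulas match the mean stopping times and errors of [17] within sampling error.

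*Key words and phrases*: network utility maximization, averaged stochastic gradient descent, stopping rule, local limit theorem, Poisson approximation, capacity

## Introduction

In the model of Kelly, Maulloo and Tan [11], $N$ users share $m$ links with positive capacities $b=(b^1,\dots,b^m)$. The route of user $i$ is a nonzero vector $R_i\in\{0,1\}^m$. For quadratic utilities with values $a_i\in(0,B)$ and penalty $\sigma>0$, the optimal rates $x^*$ solve
$$U(x)=\sum_{i=1}^N\Big(a_ix^i-\frac{N\sigma}2(x^i)^2\Big)\to\max,\qquad \sum_{i=1}^NR_ix^i\le b,\quad x\in\mathbb R^N_+ .$$
At link prices $\lambda$ user $i$ chooses the rate $\overline x^i(\lambda)=(a_i-\langle R_i,\lambda\rangle)^+/(N\sigma)$. The classical price adjustment [12] requires the total traffic on each link. Rokhlin [17] replaced it by the reaction of one random user. He bounded the constraint violation and the utility loss at the averaged prices $\overline\lambda_t=t^{-1}\sum_{u\le t}\lambda_u$ by $O(t^{-1/4})$ for deterministic $t$.

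In one of his experiments, however, the horizon is random:
$$\tau=\min\big\{t\ge2:\ 0<\|\overline\lambda_t-\overline\lambda_{t-1}\|<\delta\|\overline\lambda_{t-1}\|\big\}.\tag{0.1}$$
(We have added the left inequality to disregard exact repetitions. In the setting of [17] it does not affect the limit; see the end of Section 1.) For one link and $\delta=10^{-7},10^{-8},10^{-9}$, the reported means of $\tau$ are 792, 2170 and 4954. Individual runs differ by an order of magnitude. The paper gives no theory for these numbers.

With steps $K/\sqrt t$ a typical increment of $\overline\lambda_t$ has size $t^{-5/4}$, which suggests $\tau\asymp\delta^{-4/5}$. We show that the rule fires much earlier. Since $\overline\lambda_t-\overline\lambda_{t-1}=(\lambda_t-\overline\lambda_{t-1})/t$, it fires when the current price happens to enter a small ball around its own average. At the relevant times this ball is much smaller than one step if $m<4$, and much larger if $m>4$. The rate of entries is governed by its volume in the first case and by its Newtonian capacity in the second. Theorem 1 treats all steps $Kt^{-\alpha}$ with $1/2\le\alpha<1$, for which the transition occurs at $m\alpha=2$. Section 2 compares the result with the experiments.

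Earlier work on stopping mostly designs rules with guarantees: see Glynn and Whitt [9], Patel [14], and Aolaritei and Jordan [2]. Feng et al. [7], motivated by rules based on small increments, bound the error at stopping times. We know of no limit law for a rule of the type (0.1). The closest probabilistic result is due to Galatolo and Chrétien [8]. They prove an exponential law for the entrance times of a random dynamical system with a stationary measure into shrinking targets, and apply it to stochastic gradient descent. In our problem the steps decrease and the target depends on the whole past. Moreover, the update is not smooth, and its one-step distribution is carried by finitely many segments and typically has an atom. We also need the joint law with the error.

Lemmas 1 and 2 adapt the standard asymptotic theory of stochastic approximation [6, 15]. Counting clusters of rare visits by means of capacities is the idea of Poisson clumping [1]. The main technical step is a local limit theorem, Lemma 3, which starts from the splitting device of [13, 3].

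*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\Rightarrow$ for convergence in law. The volume of a set $A\subset\mathbb R^m$ is $|A|$, and $\omega_m$ is the volume of the unit ball. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change from line to line and do not depend on time, $N$ or $\delta$.

## 1. The main result

For a type $\theta=(R,a)$ put
$$G(\lambda,\theta)=b-\sigma^{-1}R\,(a-\langle R,\lambda\rangle)^+ .$$
The dual function $q$ is convex and satisfies
$$q'(\lambda)=b-\sum_{i=1}^NR_i\overline x^i(\lambda)=\frac1N\sum_{i=1}^NG(\lambda,\theta_i),\qquad q(\lambda)=U(\overline x(\lambda))+\langle\lambda,q'(\lambda)\rangle .$$
Any minimizer $\lambda_N^*$ of $q$ over $\mathbb R^m_+$ lies in $\Lambda=[0,B]^m$, and $q(\lambda^*_N)=U(x^*)$ [17, Section 1]. The pricing method is
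$$\lambda_{t+1}=\Pi_\Lambda\big(\lambda_t-\eta_tG(\lambda_t,\theta_{\xi_{t+1}})\big),\qquad\eta_t=Kt^{-\alpha},\quad\tfrac12\le\alpha<1.\tag{1.1}$$
Here $\Pi_\Lambda$ is the projection onto $\Lambda$, the point $\lambda_1\in\Lambda$ is fixed, and the $\xi_t$ are independent and uniform on $\{1,\dots,N\}$. As in the experiments of [17], the population is drawn at random.

**Assumption 1.** *The types $\theta_i=(R_i,a_i)$ are independent copies of $\theta$, independent of $(\xi_t)$, and $\mathsf P(R=r,\ a\in dx)=f_r(x)\,dx$. The functions $f_r$ are bounded and vanish outside $(0,B)$.*

The function $g(\lambda)=\mathsf EG(\lambda,\theta)$ then has the Lipschitz, positive semidefinite Jacobian $g'(\lambda)=\sigma^{-1}\mathsf E\big(RR^\top1_{\{a>\langle R,\lambda\rangle\}}\big)$. We next require that all links are congested and that the active routes distinguish them.

**Assumption 2.** *There is $\lambda^*\in(0,B)^m$ with $g(\lambda^*)=0$, and each $f_r$ is continuous at $\langle r,\lambda^*\rangle$. There are linearly independent routes $r_1,\dots,r_m$ such that $f_{r_j}$ is bounded away from zero on an interval $[v_j,v_j+h]$ with $v_j>\langle r_j,\lambda^*\rangle$ and $h>0$.*

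Both assumptions are in force below. They imply that the matrices
$$H=g'(\lambda^*),\qquad\Sigma=\operatorname{Cov}G(\lambda^*,\theta),\qquad V=\int_0^\infty e^{-xH}\Sigma e^{-xH}dx$$
are positive definite. Since $\Lambda$ is bounded, it follows that
$$\langle g(\lambda),\lambda-\lambda^*\rangle\ge c\|\lambda-\lambda^*\|^2,\qquad\lambda\in\Lambda.\tag{1.2}$$
Let $p_V=(2\pi)^{-m/2}(\det V)^{-1/2}$. Put $\beta=0$ if $\alpha>1/2$, and
$$\beta=\frac K\sigma H^{-1}\sum_rf_r(\langle r,\lambda^*\rangle)\,\langle r,Vr\rangle\,r\qquad\text{if }\alpha=\tfrac12 .$$

Let $S_k$ be the random walk started at zero with steps distributed as $-G(\lambda^*,\theta)$. Let $W$ be the Brownian motion with covariance $\Sigma$. Define
$$\operatorname{cap}(\rho)=\begin{cases}\omega_m\rho^m,&m\alpha<2,\\[2pt] \int_{\|y\|<\rho}\mathsf P(\|y+S_k\|\ge\rho\text{ for all }k\ge1)\,dy,&m\alpha=2,\\[2pt] c_\Sigma\,\rho^{m-2},&m\alpha>2,\end{cases}$$
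where
$$c_\Sigma=m\omega_m\Big(\int_0^\infty\det(I+x\Sigma)^{-1/2}dx\Big)^{-1}.$$
In the last two cases $m\ge3$, and we need the following classical facts.

Suppose that $m\alpha=2$. A genuinely $m$-dimensional walk is transient [4], so $\sum_{k\ge0}\mathsf P(\|S_k\|<\rho)<\infty$. A covering by unit balls bounds this sum by $C\max\{1,\rho\}^m$. Decomposition by the last visit to the ball gives $\omega_m\rho^m\le\operatorname{cap}(\rho)\sum_{k\ge0}\mathsf P(\|S_k\|<2\rho)$. Hence
$$c\min\{1,\rho\}^m\le\operatorname{cap}(\rho)\le\omega_m\rho^m.$$
By Fubini's theorem the function
$$\operatorname{cap}_n(\rho,\rho')=\int_{\|y\|<\rho}\mathsf P(\|y+S_k\|\ge\rho'\text{ for }1\le k<n)\,dy$$
is continuous. By transience $\operatorname{cap}_n(\rho,\rho)\to\operatorname{cap}(\rho)$ locally uniformly, so $\operatorname{cap}$ is continuous too.

Suppose that $m\alpha>2$. The closed unit ball carries an equilibrium measure, whose potential for $W$ is continuous on $\mathbb R^m$ and equals 1 on the ball [16]. Its mass is $c_\Sigma$, by the classical formula for the capacity of an ellipsoid and the substitution $y\mapsto\Sigma^{-1/2}y$. Shrinking and mollifying this measure gives, for any $\varepsilon>0$, a continuous $\psi\ge0$ supported in the open unit ball such that
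$$\int\psi=c_\Sigma,\qquad\Big|\mathsf E\int_0^\infty\psi(y+W_x)\,dx-1\Big|\le\varepsilon\quad\text{for }\|y\|\le1.\tag{1.3}$$

Put $d=m$ if $m\alpha\le2$, and $d=m-2$ otherwise. The time scale and the cumulative hazard of $\tau$ will be
$$T=\delta^{-d/\kappa},\qquad\kappa=1-\frac{m\alpha}2+d(1+\alpha)>0,$$
$$Q(x)=p_VK^{m/2}\int_0^xy^{-m\alpha/2}\operatorname{cap}\Big(\frac{\|\lambda^*\|}Ky^{1+\alpha}\Big)dy.\tag{1.4}$$
In all cases $Q'$ is continuous on $(0,\infty)$, $Q(0+)=0$ and $Q(\infty)=\infty$. If $m\alpha\ne2$, then $Q(x)=Q(1)x^\kappa$.

From now on $\delta\to0$ and $N/T\to\infty$, so that only a small share of the users is polled. Only times of order at most $T$ occur below. We may therefore assume that they are all smaller than $N/20$.

Let $\mathscr F_t$ be generated by $\xi_u$ and $\theta_{\xi_u}$ for $2\le u\le t$. Put $D_t=\{\xi_2,\dots,\xi_t\}$ and $\Delta_t=\lambda_t-\lambda^*$. Given $\mathscr F_t$, the types of the users outside $D_t$ are independent copies of $\theta$. Thus
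$$\mathsf E\big(G(\lambda_t,\theta_{\xi_{t+1}})\,|\,\mathscr F_t\big)=g(\lambda_t)+e_t,\qquad e_t=\frac1N\sum_{i\in D_t}\big(G(\lambda_t,\theta_i)-g(\lambda_t)\big).$$
The vectors $\mu_{t+1}=g(\lambda_t)+e_t-G(\lambda_t,\theta_{\xi_{t+1}})$ are bounded martingale differences, and
$$\big\|\mathsf E(\mu_{t+1}\mu_{t+1}^\top|\mathscr F_t)-\Sigma\big\|\le C(\|\Delta_t\|+t/N).\tag{1.5}$$
Put $M_t=\sum_{u=2}^t\mu_u$ and rewrite (1.1) as
$$\Delta_{t+1}=\Delta_t-\eta_tH\Delta_t+\eta_t(\mu_{t+1}+w_{t+1}),\qquad w_{t+1}=H\Delta_t-g(\lambda_t)-e_t+\pi_{t+1}.\tag{1.6}$$
Here $\eta_t\pi_{t+1}$ is the displacement caused by the projection. The vector $\pi_{t+1}$ is bounded, and for large $t$ it vanishes when $\lambda_t$ is near $\lambda^*$. So $\|\pi_{t+1}\|\le C\|\Delta_t\|^3$ for large $t$.

We use the martingale central limit theorem in the following form [10, Corollary 3.1], [5, Theorem 7.1.4]. If the increments tend to zero uniformly and the sums of their conditional covariances converge in probability to a constant matrix, then the limit is centered Gaussian with this covariance. If the covariance sums up to time $x$ converge to $x\Sigma$ for every $x$, then the partial sum processes converge to $W$.

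**Lemma 1.** *For every $p\ge1$,*
$$\|\Delta_t\|_p\le C_p\sqrt{\eta_t},\qquad\|w_{t+1}\|_p+\|\overline\lambda_t-\lambda^*\|_p\le C_pt^{-1/2}.$$

*Proof.* For a fixed set $D$ of $n$ users,
$$\Big\|\sup_{\lambda\in\Lambda}\Big\|\sum_{i\in D}\big(G(\lambda,\theta_i)-g(\lambda)\big)\Big\|\,\Big\|_p\le C_p\sqrt n.\tag{1.7}$$
Indeed, since $(a-y)^+=\int_y^\infty1_{\{a>x\}}dx$, the supremum is at most
$$C\sum_r\int_0^B\Big|\sum_{i\in D}\big(1_{\{R_i=r,\,a_i>x\}}-\mathsf P(R=r,a>x)\big)\Big|dx,$$
and the inequalities of Minkowski and Hoeffding apply. As $D_t$ is independent of the types, $\|e_t\|_p\le C_p\sqrt t/N\le C_pt^{-1/2}$.

For an integer $p$ let $y_t=\mathsf E\|\Delta_t\|^{2p}$. The projection is nonexpansive, so Taylor's formula, (1.2) and Young's inequality give
$$y_{t+1}\le y_t-2pc\eta_ty_t+C_p\mathsf E\big(\eta_t\|\Delta_t\|^{2p-1}\|e_t\|+\eta_t^2\|\Delta_t\|^{2p-2}+\eta_t^{2p}\big)\le(1-c\eta_t)y_t+C_p\eta_t^{p+1}.$$
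Since $\eta_{t+1}^p/\eta_t^p=1-o(\eta_t)$, induction yields $y_t\le C_p\eta_t^p$. The bound for $w_{t+1}$ now follows from $\|H\Delta_t-g(\lambda_t)\|\le C\|\Delta_t\|^2$. Finally, by (1.6),
$$tH(\overline\lambda_t-\lambda^*)=M_{t+1}+\sum_{u\le t}w_{u+1}+\sum_{u\le t}\frac{\Delta_u-\Delta_{u+1}}{\eta_u}.\tag{1.8}$$
The first two terms are $O(\sqrt t)$ in $L^p$. Summation by parts shows that the last one is $O(t^{\alpha/2})$ in $L^p$. ∎

**Lemma 2.** *For every $L>0$,*
$$\max_{t\le LT}\big\|t(\overline\lambda_t-\lambda^*)-H^{-1}M_t-\beta\sqrt t\big\|=o_{\mathsf P}(\sqrt T).$$

*Proof.* The maximum of the last term in (1.8) is $O(T^{\alpha/2+1/p})$ in $L^p$, which is $o(\sqrt T)$ for large $p$. The sums of $\mathsf E\|e_u\|$ and $\mathsf E\|\pi_{u+1}\|$ are $O(T^{3/2}/N)$ and $O(T^{1/4})$, respectively. Furthermore,
$$H\Delta-g(\lambda^*+\Delta)=\frac1{2\sigma}\sum_rf_r(\langle r,\lambda^*\rangle)\langle r,\Delta\rangle^2r+o(\|\Delta\|^2).$$
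By Lemma 1 the remainders contribute $o(\sqrt T)$ in $L^1$. If $\alpha>1/2$, so do the main terms.

Let $\alpha=1/2$ and $\Xi_t=\sum_{u\le t}\Delta_u\Delta_u^\top$. By (1.6), up to a term which is $O(u^{-3/4})$ in $L^1$,
$$H\Delta_u\Delta_u^\top+\Delta_u\Delta_u^\top H=\frac{\Delta_u\Delta_u^\top-\Delta_{u+1}\Delta_{u+1}^\top}{\eta_u}+\big(\mu_{u+1}\Delta_u^\top+\Delta_u\mu_{u+1}^\top\big)+\eta_u\mu_{u+1}\mu_{u+1}^\top .$$
Sum over $u\le t$. In $L^1$ the first sum on the right is $O(1+\log t)$ by summation by parts. The second is a martingale of size $O(t^{1/4})$. The third is $2K\sqrt t\,\Sigma+o(\sqrt T)$ by (1.5).

As $V$ is the unique solution of $HV+VH=\Sigma$, we get $\Xi_t=2K\sqrt t\,V+o_{\mathsf P}(\sqrt T)$. This holds uniformly in $t\le LT$ because $\Xi_t$ is nondecreasing. Substitution into (1.8) finishes the proof. ∎

We now measure the distance from the price to its average in units of the step:
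$$X_t=\frac{\lambda_t-\overline\lambda_{t-1}}{\eta_t},\qquad\rho_t=\frac{\delta t\|\lambda^*\|}{\eta_t}.$$
The condition in (0.1) becomes
$$0<\|X_t\|<\rho_t\,\|\overline\lambda_{t-1}\|/\|\lambda^*\|.\tag{1.9}$$
Direct calculation gives $\rho_T\asymp T^{(m\alpha/2-1)/d}$ and
$$p_V\eta_t^{m/2}\operatorname{cap}(\rho_t)=\frac{Q'(t/T)}T,\qquad t\eta_t^{m/2}\rho_t^d=\mathrm{const}\cdot\Big(\frac tT\Big)^\kappa,\qquad\max_{t\le LT}\rho_t^2\eta_t\to0.\tag{1.10}$$
For $m\alpha>2$ the last relation uses $(m\alpha-2)/(m-2)<\alpha$.

Put $\nu_s=s^{-(1+\alpha)/4}=o(\sqrt{\eta_s})$ and introduce the events
$$\mathcal G_s=\big\{\|\Delta_u\|\le s^{-1/5}\ \text{ and }\ \|w_{u+1}\|+\|\overline\lambda_{u-1}-\lambda^*\|\le\nu_s\ \text{ for }s\le u\le2s\big\},$$
$$\Omega_s=\{\mathsf P(\mathcal G_s^c|\mathscr F_s)\le s^{-2}\}.$$
By Lemma 1 and Markov's inequality, $\mathsf P(\mathcal G_s^c)$ and $\mathsf P(\Omega_s^c)$ decay faster than any power of $s$. Limits of conditional laws on $\Omega_s$ will be proved along an arbitrary sequence of histories in $\Omega_s$. They are therefore uniform in the history.

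**Lemma 3.** *Let $s$ be large, $1\le k\le s$, and let $A\subset\mathbb R^m$ be a Borel set. On $\Omega_s$,*
$$\mathsf P(X_{s+k}\in A|\mathscr F_s)\le C|A|\big(k^{-m/2}+\eta_s^{m/2}\big)+Ck^{-2}.\tag{1.11}$$
*If $s\to\infty$, $k\eta_s\ge\log^2s$, and $A$ lies in a ball of radius $o(\eta_s^{-1/2})$ centered at zero, then on $\Omega_s$, uniformly in such $k$ and $A$,*
$$\mathsf P(X_{s+k}\in A|\mathscr F_s)=(p_V+o(1))\,\eta_{s+k}^{m/2}|A|+O(s^{-2}).\tag{1.12}$$

*Proof.* All probabilities are conditional on $\mathscr F_s$. Fix a small $\gamma>0$ and put $t=s+k$, $n=\min\{k,\lfloor\gamma/\eta_s\rfloor\}$. We may assume that $n\ge\gamma^{-4}$, since (1.11) is trivial for bounded $k$. Constants depend on $\gamma$ only where indicated.

*Step 1: Gaussian coordinates.* Choose $p_0>0$ with $f_{r_j}\ge p_0/h$ on $[v_j,v_j+h]$ for all $j$. The type of a user $i\notin D_s$ can be generated as follows. For each $j$, with probability $p_0$, the user receives the mark $j$ and the type $(r_j,v_j+h\Phi(Z_i))$, where $Z_i$ is standard normal. With the remaining probability the type is drawn from the residual distribution.

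Let $J_j$ be the set of users with mark $j$ who are polled exactly once up to time $t$, and at a time in $(t-n,t]$. Let $n_j$ be their number. Each poll repeats an earlier user with conditional probability at most $1/20$, and each repetition spoils at most two polls. Outside an event of probability $Ce^{-cn}$, there are thus at least $3n/4$ unspoiled polls in $(t-n,t]$, and $n_j\ge p_0n/2$ for all $j$.

Put
$$z^j=n_j^{-1/2}\sum_{i\in J_j}Z_i,\qquad Z_i^0=Z_i-n_j^{-1/2}z^j\quad(i\in J_j).$$
Let $\mathscr H$ be generated by $\mathscr F_s$, the indices, the marks, the $Z_i^0$, and the types of the users outside $\bigcup_jJ_j$. Given $\mathscr H$, the vector $z$ is standard normal in $\mathbb R^m$. (If $n_j=0$, take for $z^j$ an independent normal variable.)

With $\overline\varphi=\mathsf E\varphi(Z_i)$, let $\mathcal E\in\mathscr H$ be the event that
$$n_j\ge p_0n/2,\qquad\Big|n_j^{-1}\sum_{i\in J_j}\varphi(Z_i^0)-\overline\varphi\Big|\le\gamma,\qquad j=1,\dots,m.$$
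Since $\varphi$ is bounded and Lipschitz, Hoeffding's inequality gives
$$\mathsf P(\mathcal E^c)+\mathsf P(\|z\|>n^{1/4})\le C_\gamma e^{-c_\gamma\sqrt n}.$$

*Step 2: almost linear dependence on $z$.* Run the last $n$ steps of (1.1) without the projection, and without the positive part for the users in $\bigcup_jJ_j$. Denote the resulting value of $X_t$ by $F(z)$. The function $F$ is $\mathscr H$-measurable. On $\mathcal G_s$ the modifications have no effect, so $X_t=F(z)$ there.

Work on $\mathcal E$ and let $\|z\|,\|\tilde z\|\le n^{1/4}$. For $i\in J_j$,
$$a_i(z)-a_i(\tilde z)=hn_j^{-1/2}\big(\varphi(Z_i^0)+O(n^{-1/4})\big)(z^j-\tilde z^j).$$
The difference $y_u$ of the two modified trajectories satisfies $y_{t-n}=0$ and
$$y_{u+1}=y_u+O(\eta_s\|y_u\|)+\frac{\eta_u}\sigma\sum_j\sum_{i\in J_j}1_{\{\xi_{u+1}=i\}}\,r_j\big(a_i(z)-a_i(\tilde z)\big).$$
As $n\eta_s\le\gamma$, Gronwall's inequality gives $\max_u\|y_u\|\le C\eta_s\sqrt n\|z-\tilde z\|$. The terms $O(\eta_s\|y_u\|)$ add up to at most $C\gamma$ times this bound. The same holds for the change in $\overline\lambda_{t-1}$, because $n/s\le\gamma$. Also $\eta_u/\eta_t=1+O(\gamma)$ in the last $n$ steps. Consequently
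$$\|F(z)-F(\tilde z)-Y(z-\tilde z)\|\le C\gamma\sqrt n\,\|z-\tilde z\|,$$
where the matrix $Y$ has columns $\sigma^{-1}h\overline\varphi\sqrt{n_j}\,r_j$. The routes $r_j$ are independent, so $\|Y^{-1}\|\le C/\sqrt n$.

*Step 3: the density.* On the ball $\|z\|\le n^{1/4}$ we have $F(z)=Y(z+\Psi(z))$, where $\Psi$ is $C\gamma$-Lipschitz. Extend $\Psi$ to $\mathbb R^m$ by composing it with the projection onto this ball. For $C\gamma\le1/2$ the map $I+\Psi$ is a bijection of $\mathbb R^m$. Its inverse is 2-Lipschitz, and its Jacobian determinant is $1+O(\gamma)$ almost everywhere. Hence, given $\mathscr H$, the vector $Y(z+\Psi(z))$ has the density
$$(1+O(\gamma))\,|\det Y|^{-1}\varphi_m\big((I+\Psi)^{-1}(Y^{-1}x)\big),$$
where $\varphi_m$ is the standard normal density on $\mathbb R^m$.

Omit the factor $1+O(\gamma)$ and integrate over $\mathcal E$. This gives a function $\phi$ with $0\le\phi\le Cn^{-m/2}$ and Lipschitz constant at most $Cn^{-(m+1)/2}$, such that for all $A$
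$$\mathsf P(X_t\in A)=(1+O(\gamma))\int_A\phi+O\big(s^{-2}+C_\gamma e^{-c_\gamma\sqrt n}\big).\tag{1.13}$$
For a fixed $\gamma$ this implies (1.11), since $k\le C_\gamma n^2$.

*Step 4: the value at zero.* Let $k\eta_s\ge\log^2s$, so that $n=\lfloor\gamma/\eta_s\rfloor$. With $P_u=\prod_{l=u}^{t-1}(I-\eta_lH)$ we have
$$\Delta_t=P_s\Delta_s+\sum_{u=s}^{t-1}\eta_uP_{u+1}(\mu_{u+1}+w_{u+1}),\qquad\|P_u\|\le e^{-c\eta_s(t-u)}.$$
On $\mathcal G_s$ the first term, the contribution of the $w_{u+1}$, and $\overline\lambda_{t-1}-\lambda^*$ are all $o(\sqrt{\eta_t})$. The Riemann sums $\eta_t^{-1}\sum_u\eta_u^2P_{u+1}\Sigma P_{u+1}$ converge to $V$. By (1.5) and the martingale central limit theorem, $\sqrt{\eta_t}X_t\Rightarrow\mathcal N(0,V)$.

The function $\tilde\phi(y)=\eta_t^{-m/2}\phi(y/\sqrt{\eta_t})$ is $C_\gamma$-Lipschitz. Apply (1.13) to the ball of radius $\varepsilon/\sqrt{\eta_t}$ centered at zero. Letting $s\to\infty$ and then $\varepsilon\to0$, we obtain $\limsup|\tilde\phi(0)-p_V|\le C\gamma$. For the sets $A$ in (1.12), $\tilde\phi=\tilde\phi(0)+o(1)$ on $\sqrt{\eta_t}A$. Since $\gamma$ is arbitrary, (1.13) gives (1.12). ∎

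Over short intervals $X$ moves like the martingale $M$. Indeed,
$$\eta_{u+1}X_{u+1}=\eta_u\big((1-1/u)X_u+\mu_{u+1}+w_{u+1}-H\Delta_u\big),\qquad\Delta_u=\eta_uX_u+\overline\lambda_{u-1}-\lambda^*.$$
So on $\mathcal G_t$, for $t\le u<2t$,
$$\|X_{u+1}-X_u-\mu_{u+1}\|\le C(\eta_t\|X_u\|+\nu_t).$$
Fix $L$, and let $\rho\ge1$ satisfy $\rho^2\eta_t\to0$. Then $\rho^2\nu_t=o(\rho)$. By the inequalities of Gronwall and Doob, on $\Omega_t\cap\{\|X_t\|\le L\rho\}$,
$$\rho^{-1}\max_{k\le L\rho^2}\|X_{t+k}-X_t-(M_{t+k}-M_t)\|\to0\tag{1.14}$$
in conditional probability given $\mathscr F_t$.

**Lemma 4.** $\ \lim_{\varepsilon\to0}\limsup_{\delta\to0}\mathsf P(\tau\le\varepsilon T)=0$.

*Proof.* For large $t$, (1.11) with $s=\lceil t/2\rceil$ gives
$$\mathsf P(\|X_t\|\le\rho)\le C\eta_t^{m/2}\rho^m+Ct^{-2},\qquad\rho\ge0.\tag{1.15}$$
We claim that for all sufficiently large $s\le T$
$$\mathsf P(s\le\tau<2s)\le C(s/T)^\kappa+C/s.\tag{1.16}$$
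Put $\rho=2\rho_{2s}$. On $\mathcal G_s$ a stop at $t\in[s,2s)$ requires $\|X_t\|<\rho$. If $d=m$ or $\rho\le1$, then $\rho^m\le\rho^d$, and (1.16) follows from (1.15) and (1.10) by a union bound.

Otherwise divide $[s,2s)$ into $O(s/\rho^2)$ intervals of length at most $2\rho^2$. Suppose that the first visit to the ball of radius $\rho$ within one of them occurs at time $t$. On $\Omega_t$, by (1.14) and Chebyshev's inequality, $\|X\|\le C\rho$ at the right end of that interval with conditional probability at least $1/2$. By (1.15), a visit in a given interval therefore has probability at most $C\eta_s^{m/2}\rho^m+Cs^{-2}$. Since $d=m-2$, summation again gives (1.16).

Summing over dyadic intervals, we get $\mathsf P(t_0\le\tau\le\varepsilon T)\le C(\varepsilon^\kappa+1/t_0)$ for large $t_0$. It remains to see that $\mathsf P(\tau<t_0)\to0$ for fixed $t_0$. The first $t_0$ polled users are distinct with probability tending to one. Given this event, the law of $(\lambda_1,\dots,\lambda_{t_0})$ does not depend on $N$, and the events in (0.1) decrease to the empty set as $\delta\downarrow0$. ∎

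The next lemma identifies the rate of stopping. Put $\ell_0=\lfloor T^{(1+\alpha)/2}\rfloor$.

**Lemma 5.** *Let $s/T\to x\in(0,\infty)$, $\rho/\rho_s\to1$, $\ell_0=o(\ell)$ and $\ell=o(T)$. Let $\chi$ be the indicator of the event that $\|X_t\|<\rho$ for some $t\in\mathcal I=(s+\ell_0,s+\ell]$. Then*
$$\mathsf E\Big|\mathsf E(\chi|\mathscr F_s)-Q'(x)\frac\ell T\Big|=o\Big(\frac\ell T\Big).$$

*Proof.* The events $\Omega_t^c$ with $t\asymp T$ contribute less than any power of $T$ to the expectations below, and we omit them. By (1.10), $\eta_s^{m/2}\rho^d\asymp1/T$ and $\eta_s^{m/2}\rho^m\ge c/T$. Hence (1.12), integrated over level sets, gives
$$\mathsf E(f(X_t)|\mathscr F_s)=p_V\eta_s^{m/2}\Big(\int f+o(\rho^m)\Big),\qquad s+\ell_0<t\le s+2\ell,\tag{1.17}$$
uniformly over Borel functions $0\le f\le C$ vanishing outside the ball of radius $\rho$. For $t\in\mathcal I$ and $n\ge1$, (1.11) gives
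$$\sum_{k=n}^{2\ell}\mathsf P(\|X_{t+k}\|<\rho\,|\mathscr F_t)\le C\rho^m\sum_{k=n}^{2\ell}k^{-m/2}+C\rho^{m-d}\frac\ell T+\frac Cn.\tag{1.18}$$

*The case $m\alpha\le2$.* Here $\rho^m\asymp T^{m\alpha/2-1}$. If $m\alpha<2$, the first term on the right of (1.18) tends to zero, because the sum is $O(\sqrt T)$ for $m=1$ and $O(\log T)$ for $m\ge2$. If $m\alpha=2$, then $m\ge3$ and $\rho$ is bounded. In both cases (1.18) is at most $Cn^{-1/2}+o(1)$.

Fix $n$. Let $\chi_t$ indicate that $\|X_t\|<\rho$ and $\|X_{t+k}\|\ge\rho$ for $1\le k<n$. Decompose $\chi$ according to the last visit in $\mathcal I$. The last $n$ times of $\mathcal I$ contribute $O(n/T)$. For any other $t$, the indicator of a last visit at $t$ differs from $\chi_t$ only if a visit at $t$ is followed by another one after at least $n$ steps. By (1.17) and (1.18),
$$\mathsf E\Big|\chi-\sum_{t\in\mathcal I}\chi_t\Big|\le(Cn^{-1/2}+o(1))\frac\ell T.\tag{1.19}$$

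Given $\mathscr F_t$, the next $n$ polled types are within $O(nT/N)$ in total variation of independent copies of $\theta$. Also $\mu_{u+1}=-G(\lambda^*,\theta_{\xi_{u+1}})+O(\|\Delta_u\|+u/N)$. By (1.14) with radius 1, on $\{\|X_t\|<\rho\}$ the conditional law of $(X_{t+k}-X_t)_{k<n}$ converges to that of $(S_k)_{k<n}$.

Fix $\varepsilon>0$. On the same event $\mathsf E(\chi_t|\mathscr F_t)$ thus lies, up to $o(1)$, between the values at $y=X_t$ of the two functions
$$\mathsf P(\|y+S_k\|\ge\rho\pm\varepsilon\text{ for }1\le k<n).$$
By (1.17), $\mathsf E(\chi_t|\mathscr F_s)$ lies, up to $o(1/T)$, between the two numbers $p_V\eta_s^{m/2}\operatorname{cap}_n(\rho,\rho\pm\varepsilon)$.

If $m\alpha=2$, let $\delta\to0$, $\varepsilon\to0$ and $n\to\infty$, in this order. The assertion follows from (1.19), (1.10) and the properties of $\operatorname{cap}_n$.

If $m\alpha<2$, then $\rho\to0$ and
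$$1\ge\frac{\operatorname{cap}_n(\rho,\rho\pm\varepsilon)}{\omega_m\rho^m}\ge1-\sum_{k=1}^{n-1}\mathsf P(\|S_k\|<\varepsilon+2\rho).$$
We have $\mathsf P(S_k=0)=0$ for $k\ge1$. Indeed, $S_k=-kb$ if all $k$ rates vanish. If some rate is positive, the equality $S_k=0$ determines the corresponding value $a$ from the remaining data, and $a$ has a density. The same order of limits now proves the assertion.

*The case $m\alpha>2$.* Here $\rho\to\infty$ and $\rho^2=o(1/\eta_s)=o(\ell_0)$. Take $\psi$ from (1.3). For $t\in\mathcal I$ and $\ell_0\le n\le2\ell$, on $\{\|X_t\|<\rho\}$ we have
$$\Big|\rho^{-2}\,\mathsf E\Big(\sum_{k=0}^n\psi(X_{t+k}/\rho)\Big|\mathscr F_t\Big)-1\Big|\le\varepsilon+o(1).\tag{1.20}$$
To see this, note that the process $x'\mapsto(X_{t+\lfloor\rho^2x'\rfloor}-X_t)/\rho$ converges to $W$, by (1.5), (1.14) and the functional central limit theorem. So the terms with $k\le L\rho^2$ contribute $\mathsf E\int_0^L\psi(y+W_{x'})\,dx'+o(1)$, where $y=X_t/\rho$. By (1.18) the other terms contribute at most $C_\psi L^{1-m/2}+o(1)$. Letting $L\to\infty$ and using (1.3) gives (1.20).

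Let $A_1$ and $A_3$ be the sums of $\psi(X_t/\rho)$ over $\mathcal I$ and over $(s+\ell_0,s+\ell+\ell_0]$, respectively. Let $A_2$ be the part of $A_3$ that starts at the first visit in $\mathcal I$, with $A_2=0$ if there is no such visit. Then $A_1\le A_2\le A_3$, and (1.17) yields
$$\mathsf E(A_2|\mathscr F_s)=(1+o(1))\,\ell\,p_V\eta_s^{m/2}c_\Sigma\rho^m.$$
Applying (1.20) at the first visit, we also get
$$\mathsf E(A_2|\mathscr F_s)=(1+O(\varepsilon)+o(1))\,\rho^2\,\mathsf E(\chi|\mathscr F_s).$$
Compare the two expressions, use (1.10), and let $\varepsilon\to0$. ∎

We can now answer the question posed in the introduction.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and stop the method (1.1) by the rule (0.1). Put $T=\delta^{-d/\kappa}$. If $\delta\to0$ and $N/T\to\infty$, then $\mathsf P(\tau<\infty)\to1$ and, jointly,*
$$\frac\tau T\Rightarrow\Theta,\qquad\sqrt\tau\,(\overline\lambda_\tau-\lambda_N^*)\Rightarrow\zeta,$$
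$$\sqrt\tau\Big(b-\sum_{i=1}^NR_i\overline x^i(\overline\lambda_\tau)\Big)\Rightarrow H\zeta,\qquad\sqrt\tau\,\big(U(x^*)-U(\overline x(\overline\lambda_\tau))\big)\Rightarrow\langle\lambda^*,H\zeta\rangle .$$
*Here $\Theta$ and $\zeta$ are independent,*
$$\mathsf P(\Theta>x)=e^{-Q(x)},\qquad\zeta\sim\mathcal N(\beta,H^{-1}\Sigma H^{-1}),$$
*and $Q$ is given by (1.4). In particular, for $m\alpha\ne2$ the law of $\Theta$ is Weibull with shape parameter $\kappa$.*

*Proof.* Fix $0<\varepsilon<L$. Put $\ell=\lfloor T^{(3+\alpha)/4}\rfloor$ and $s_k=k\ell$, and consider the blocks $(s_k,s_{k+1}]$ with $\varepsilon T\le s_k\le LT$. Let $\chi_k^\pm$ be the indicators of Lemma 5 for $s=s_k$ and the radii $\rho_{s_k}(1\pm1/\log T)$. That lemma holds along arbitrary sequences and $Q'$ is continuous, so its estimate is uniform in $k$.

On $\mathcal G_{s_k}$ the threshold in (1.9) stays between the two radii throughout the block. Three exceptional events have probability tending to zero:

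- Some $\chi^+_k$ differs from $\chi_k^-$. Indeed, $\sum_k\mathsf E(\chi_k^+-\chi_k^-)\to0$ by Lemma 5.
- The larger ball is visited during the first $\ell_0$ steps of some block. Cover these steps by an interval of Lemma 5 with length parameter $\ell'=\lfloor\sqrt{\ell\ell_0}\rfloor$. The total probability is $O(\ell'/\ell)$.
- $X_t=0$ at some time in these blocks. This is covered by (1.15) with $\rho=0$.

So, with probability tending to one, the blocks in which (1.9) is ever satisfied are exactly those with $\chi^+_k=1$.

Put $h_k=Q'(s_k/T)$ for these blocks, and $\chi_k^+=h_k=0$ for $s_k<\varepsilon T$. Let $\widetilde M_k=(M_{s_{k+1}}-M_{s_k})/\sqrt T$. For bounded $y\in\mathbb R^m$ and $z\in\mathbb R$,
$$e^{\mathrm i\langle y,\widetilde M_k\rangle+\mathrm iz\chi^+_k}=e^{\mathrm i\langle y,\widetilde M_k\rangle}+(e^{\mathrm iz}-1)\chi^+_k+O(\chi^+_k\|\widetilde M_k\|).$$
Since $\|\widetilde M_k\|_4\le C\sqrt{\ell/T}$ and $\mathsf E\chi_k^+\le C\ell/T$, the last term has expectation $O((\ell/T)^{5/4})$ by Hölder's inequality. Expand the first term to second order and use (1.5), Lemma 1 and Lemma 5. Uniformly in $k$, we obtain
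$$\mathsf E\Big|\mathsf E\big(e^{\mathrm i\langle y,\widetilde M_k\rangle+\mathrm iz\chi^+_k}\big|\mathscr F_{s_k}\big)-\exp\Big\{\frac\ell T\Big((e^{\mathrm iz}-1)h_k-\frac{\langle y,\Sigma y\rangle}2\Big)\Big\}\Big|=o\Big(\frac\ell T\Big).$$

The deterministic exponentials have modulus at most one, and there are $O(T/\ell)$ blocks. Condition successively from the last block backwards, with $y$ and $z$ piecewise constant in $s_k/T$. This shows that the finite-dimensional distributions of
$$\Big(M_{\lfloor xT\rfloor}/\sqrt T,\ \sum_{k:\,s_k\le xT}\chi^+_k\Big),\qquad0\le x\le L,$$
converge to those of $W$ and an independent Poisson process with intensity $Q'1_{[\varepsilon,L]}$. The first component also converges in the functional sense.

Now let $\varepsilon\to0$ and $L\to\infty$. By Lemma 4 and the relations $Q(0+)=0$, $Q(\infty)=\infty$,
$$\big(M_{\lfloor\,\cdot\,T\rfloor}/\sqrt T,\ \tau/T\big)\Rightarrow(W,\Theta),$$
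with independent components. Lemma 2 then gives
$$\sqrt\tau(\overline\lambda_\tau-\lambda^*)=H^{-1}M_\tau/\sqrt\tau+\beta+o_{\mathsf P}(1)\Rightarrow\zeta:=H^{-1}W_\Theta/\sqrt\Theta+\beta .$$
Given $\Theta$, the vector $W_\Theta/\sqrt\Theta$ has the law $\mathcal N(0,\Sigma)$. Hence $\zeta$ has the stated law and is independent of $\Theta$.

It remains to pass to the realized population. By (1.7), $\sup_\Lambda\|q'-g\|=O_{\mathsf P}(N^{-1/2})=o_{\mathsf P}(T^{-1/2})$. The inequality $\langle q'(\lambda_N^*),\lambda_N^*-\lambda^*\rangle\le0$ and (1.2) give the same bound for $\|\lambda_N^*-\lambda^*\|$. Also $q'(\overline\lambda_\tau)=H(\overline\lambda_\tau-\lambda^*)+o_{\mathsf P}(T^{-1/2})$. This proves the assertions on prices and demand. Finally,
$$U(x^*)-U(\overline x(\lambda))=\langle\lambda,q'(\lambda)\rangle-\big(q(\lambda)-q(\lambda_N^*)\big),$$
and $0\le q(\lambda)-q(\lambda_N^*)\le\langle q'(\lambda),\lambda-\lambda_N^*\rangle$. At $\lambda=\overline\lambda_\tau$ the last expression is $O_{\mathsf P}(1/T)$. ∎

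In the limit, then, the rule acts as an alarm clock independent of the accumulated noise. Given $\tau$, the error has the same law as at a deterministic horizon of that length. The unconditional error is not Gaussian, since $\sqrt T(\overline\lambda_\tau-\lambda_N^*)\Rightarrow\zeta/\sqrt\Theta$. For $m\alpha\ne2$ early stops give this limit a power tail:
$$\mathsf P\big(\|\zeta\|/\sqrt\Theta>y\big)=\mathsf E\big(1-e^{-Q(1)(\|\zeta\|/y)^{2\kappa}}\big)\sim Q(1)\,\mathsf E\|\zeta\|^{2\kappa}\,y^{-2\kappa},\qquad y\to\infty .$$

If $\lambda_1=0$ and $K\le\sigma$, as in [17], the theorem remains true without the left inequality in (0.1). By (1.15) it suffices to exclude $\lambda_t^j=\overline\lambda_{t-1}^j>0$ for fixed $t,j$ and distinct polled users. Let $u\le t$ be the last poll with a positive rate on link $j$. After it the price of this link falls by deterministic amounts, so the equality prescribes an $\mathscr F_{u-1}$-measurable value for $\lambda_u^j$. Since $K\le\sigma$ and $\lambda_u^j>0$, this coordinate is not projected at that step. It is thus strictly increasing in the new value $a_{\xi_u}$, and the equality has probability zero.

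## 2. Examples

In all examples $\alpha=1/2$ and the values are uniform on $(0,B)$, independently of the routes.

*Example 1.* The rule was tested in [17, Example 2] on one link with $b=5$, $\sigma=1$, $B=100$, $K=1/\sqrt2$ and $N=10^5$. Here
$$\lambda^*=100-\sqrt{1000}\approx68.38,\quad H\approx0.3162,\quad\Sigma\approx80.41,\quad V=\frac\Sigma{2H}\approx127.1,\quad\beta\approx2.84 .$$
Theorem 1 gives $T=\delta^{-4/9}$ and
$$Q(x)=\frac{8\lambda^*}{9\sqrt{2\pi KV}}\,x^{9/4}\approx2.557\,x^{9/4}.$$
The limit laws correspond to the mean stopping time $T\,\mathsf E\Theta\approx0.584\,\delta^{-4/9}$. The corresponding mean relative price error is
$$\frac{\mathsf E|\zeta|\;\mathsf E\Theta^{-1/2}}{\lambda^*\sqrt T}\approx0.488\,\delta^{2/9}.$$

Table 1 compares these values with the averages over 30 runs in [17, Table 3]. The number after $\pm$ is the standard deviation of an average of 30 independent draws from the limit law.

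| $\delta$ | Mean $\tau$, limit law | Mean $\tau$ in [17] | Mean error, limit law | Mean error in [17] |
|---|---|---|---|---|
| $10^{-7}$ | $754\pm65$ | 792 | $0.0136\pm0.0022$ | 0.0140 |
| $10^{-8}$ | $2097\pm180$ | 2170 | $0.0081\pm0.0013$ | 0.0091 |
| $10^{-9}$ | $5835\pm501$ | 4954 | $0.0049\pm0.0008$ | 0.0058 |

Table 1. The limit law and the experiment

All six observations are within two standard deviations. The exponent $2/9$ means that one more correct digit of the price costs four and a half digits of tolerance.

*Example 2.* Take the two-link network of [17, Example 3], with $b=(2,1)$, $B=100$, $\sigma=1$ and $K=1/\sqrt2$. Draw the routes $(1,1)$, $(1,0)$, $(0,1)$ with equal probabilities. Then $\lambda^*=(100-\sqrt{1200},\,100-\sqrt{600})$. The long route is priced out, but the two short ones suffice for Assumption 2. We find
$$H\approx\begin{pmatrix}0.1155&0\\0&0.0816\end{pmatrix},\qquad\Sigma\approx\begin{pmatrix}42.19&-2\\-2&15.33\end{pmatrix},$$
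so that $T=\delta^{-4/7}$ and $Q(x)\approx15.4\,x^{7/2}$. For $\delta=10^{-7}$ the limit law predicts about 4100 polls on average.

*Example 3.* Let each user choose one of $m$ links uniformly, and let $b^j<B/(2m\sigma)$. Then $\lambda^{*,j}=B-\sqrt{2m\sigma Bb^j}$, and both assumptions hold for every $m$. Table 2 lists the exponents, which are the same for any network satisfying the assumptions.

| $m$ | 1 | 2 | 3 | 4 | $m\ge5$ |
|---|---|---|---|---|---|
| Exponent $d/\kappa$ of $T$ | $4/9$ | $4/7$ | $12/19$ | $2/3$ | $4(m-2)/(5m-8)$ |
| Weibull shape $\kappa$ | $9/4$ | $7/2$ | $19/4$ | see (1.4) | $(5m-8)/4$ |

Table 2. Dependence on the number of links

The exponent $4/5$, suggested by the size of a typical increment, is approached only as $m\to\infty$.

## 3. Conclusion

We found the joint limit law of the stopping time and of the price, demand and utility errors when stochastic gradient pricing is terminated by the relative change rule. The rule is triggered by a chance encounter of the current prices with their average. The rate of such encounters passes from a volume to a capacity at $2/\alpha$ links. The final error has order $\delta^{d/(2\kappa)}$, which is $\delta^{2/9}$ in the experiment of [17].

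The theorem concerns convergence in law for networks in which every link is congested and the population is much larger than the number of polls. Networks with spare capacity on some links, and the limit $\delta\to0$ for a fixed population, are not covered.
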